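# Large Deviations of the Empirical Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in estimator of the rate-distortion function is consistent on very general alphabets, although that function may be discontinuous in the source distribution wherever it is finite. We ask how unlikely large estimation errors are, and whether they still govern the error probability of lossy codes, as they do on finite alphabets. For every memoryless source, the probability of an overestimate is bounded in terms of Marton's exponent, with a prefactor that does not depend on the alphabets. Under the known conditions for consistency, a full large deviation principle holds without moment assumptions. For codes, Marton's theorem can fail, even under squared error in Hilbert space. It becomes true for every source once the single worst letter of each block is disregarded, with logarithmic redundancy and alphabet-free constants. When the distortion is a power of a metric, we characterize the spaces on which no letter need be disregarded.

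## I. Introduction

Let $X_1^n=(X_1,\dots,X_n)$ be drawn from a memoryless source with distribution $P$ on a finite alphabet, and let $P_{X_1^n}$ be its empirical distribution. The probability that the empirical entropy exceeds a level $r>H(P)$ decays exponentially. Its exponent is that of the error probability of the best lossless code of rate $r$, because such a code can list essentially all strings of empirical entropy at most $r$.

The same is true in lossy compression. Write $R(P,D)$ for the rate-distortion function and $R(P_{X_1^n},D)$ for its **plug-in estimator**. On finite alphabets, Sanov's theorem and the continuity of $R(\cdot,D)$ show that the probability of an estimate larger than $r$ has exponent
$$E(r):=\inf\{H(P'\|P):R(P',D)>r\},\tag{1}$$
except possibly at the jumps of $E$, which can occur [1]. Marton [17] proved that $E(r)$ is also the best error exponent of codes of rate $r$ and distortion $D$. On the exponential scale, good codes fail exactly when the plug-in estimate exceeds their rate.

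Harrison and Kontoyiannis [10] proved that the plug-in estimator is consistent on general alphabets, and showed that continuity is not the reason. Under squared error, $R(\cdot,D)$ is discontinuous in total variation wherever it is finite. In one of their examples it becomes infinite under perturbations that are arbitrarily small in relative entropy, and these are precisely the perturbations that matter for large deviations. This raises two questions. Does (1) still describe the deviations of the estimator? If so, does it still describe the best codes?

The two questions have different answers. The following corollaries illustrate them; error exponents are defined precisely in Section II-B.

**Corollary 1.** *Let both alphabets be $\mathbb R^d$, with distortion $\|x-y\|^p$ for any norm and any $p>0$. For every source distribution $P$ and every $D>0$,*
$$-\tfrac1n\log\Pr\{R(P_{X_1^n},D)>r\}\to E(r)\tag{2}$$
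*at each continuity point $r>0$ of $E$. Moreover, $E(r)$ is the best error exponent of codes of rate $r$.*

**Corollary 2.** *Replace $\mathbb R^d$ by any infinite-dimensional separable Banach space. Then (2) still holds for every source, but for some $P$, $r$ and $D$ the best error exponent is strictly smaller than $E(r)$. If the most distorted letter of each block is not counted, the best exponent is always $E(r)$.*

Work on the estimator since [10] has concentrated on computation [16] and on mean error. For example, [19] obtains the rate $n^{-1/2}$ for the Lagrangian form of the problem, for sub-Gaussian sources under squared error. For entropy on a countable alphabet, Antos and Kontoyiannis [2] prove concentration about the mean at speed $n/\log^2 n$.

On the coding side, Marton's theorem has been extended to Gaussian sources [12], Laplacian sources [20], and wider classes of memoryless sources under additional hypotheses [13]. A general multi-letter formula is given in [14]. Corollary 1 removes all hypotheses on the source in finite dimensions, and Corollary 2 shows that some hypothesis is needed in general.

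The method of types is unavailable here, and we replace it as follows. The set of distributions in (1) is a union of convex sets, indexed by the slope of the rate-distortion curve. At each slope, a minimax argument gives one reproduction distribution that serves all plausible data strings. On finite alphabets, this kind of exchange of extrema appears in [3] and [15]. We join these distributions into a path, and use the intermediate value theorem to find a suitable point of the path for each string. A one-parameter family of codebook distributions therefore suffices on any alphabet. The last step changes a reproduction string one letter at a time until its distortion crosses the threshold. The letter at which it crosses is the one that must be disregarded.

## II. Main Results

As in [10], the source alphabet $A$ and the reproduction alphabet $\hat A$ are Borel spaces, and $\rho:A\times\hat A\to[0,\infty)$ is measurable. Logarithms are natural, $H(\cdot\|\cdot)$ is relative entropy, and
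$$R(P,D):=\inf\{I(X;Y):X\sim P,\ \mathbb E\rho(X,Y)\le D\},$$
with $\inf\emptyset=\infty$. The source is memoryless with distribution $P$. We fix $D>0$ and write $R_n:=R(P_{X_1^n},D)$.

We assume throughout the usual normalization, in the following form.

- **C0.** There are $y_1,y_2,\ldots\in\hat A$ with $\inf_j\rho(x,y_j)=0$ for every $x\in A$.

No integrability is assumed, and $R(P,D)$ may be infinite.

### A. Deviations of the Plug-in Estimator

Overestimates satisfy a bound that holds at every sample size.

**Theorem 3.** *For all $n\ge2$, $r\ge0$ and $\delta>0$,*
$$\Pr\{R_n>r+\delta\}\le\lceil\delta^{-1}\log n\rceil\,e^{-nE(r)}.$$

Call $P$ **regular** if the plug-in estimator is consistent in probability, at every positive distortion level, for every memoryless source $P'$ with $H(P'\|P)<\infty$. The hypotheses of [10, Corollary 6] pass from $P$ to every $P'\ll P$, so they imply regularity. Section III-A gives further cases.

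For $s\in[0,\infty]$, let
$$J(s):=\sup_{U}\ \inf\{H(P'\|P):R(P',D)\in U\},$$
where $U$ ranges over the neighborhoods of $s$ in $[0,\infty]$. This function is lower semicontinuous. It is the rate function that the contraction principle would give if $R(\cdot,D)$ were continuous.

**Theorem 4.** *If $P$ is regular, then $(R_n)$ satisfies the large deviation principle in $[0,\infty]$ with speed $n$ and rate function $J$. The limit (2) holds at every continuity point $r>0$ of $E$, and $J(s)>0$ for every $s<R(P,D)$.*

### B. Error Exponents

For strings $x_1^n$ and $y_1^n$, define the total and the **trimmed** distortion by
$$S:=\sum_{i=1}^n\rho(x_i,y_i),\qquad T:=S-\max_i\rho(x_i,y_i).$$
An exponent $a$ is *achievable* at rate $r$ if, for every $\epsilon>0$ and all large $n$, some codebook $C\subset\hat A^n$ satisfies
$$|C|\le e^{n(r+\epsilon)},\qquad \Pr\Big\{\min_{y_1^n\in C}S(X_1^n,y_1^n)>n(D+\epsilon)\Big\}\le e^{-n(a-\epsilon)}.$$
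Let $E_S(r)$ be the supremum of the achievable exponents. Define $E_T(r)$ in the same way with $T$ in place of $S$, so that $E_S\le E_T$.

**Theorem 5.** *For every source and every $r\ge0$, we have $E_T(r)=E(r)$. Moreover, for every $n$ and every finite $a\in[0,E(r)]$, there is a codebook $C$ with*
$$|C|\le710\,(1+a)(1+r)\,n^6e^{nr},\qquad \Pr\Big\{\min_{C}T>nD\Big\}\le5(1+r)\,n^2e^{-na}.$$

The constants have not been optimized. Unlike the polynomial factors produced by type covering, they do not depend on the alphabets or on $\rho$.

The disregarded letter can often be repaired at negligible cost. Let $B(y,L):=\{x:\rho(x,y)\le L\}$. Let $N(L,\epsilon)\le\infty$ be the least number such that every ball $B(y,L)$ can be covered by that many balls $B(y',\epsilon L)$. Consider two conditions, the first on the distortion measure alone and the second on the source.

- **C1.** For every $\epsilon>0$, $\log N(L,\epsilon)=o(L)$ as $L\to\infty$.
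- **C2.** For all $\epsilon,a>0$, there are finite sets $C_n\subset\hat A$ with $\log|C_n|=o(n)$ and $P\{x:\min_{y\in C_n}\rho(x,y)>\epsilon n\}\le e^{-an}$ for all large $n$.

**Theorem 6.** *If C1 or C2 holds, then $E_S(r)=E(r)$ for all $r\ge0$.*

For powers of a metric, C1 is exactly the right condition.

**Theorem 7.** *Let $A=\hat A$ be a complete separable metric space, and let $\rho=\mathrm{dist}^p$ with $p>0$. Then $E_S(r)=E(r)$ for all $P$, $r$ and $D$ if and only if C1 holds.*

## III. Examples

### A. Powers of a Metric

In the setting of Theorem 7, C0 holds and every source is regular. Indeed, $R(\cdot,D)$ is then lower semicontinuous under weak convergence (Lemma 11 below), which gives $\liminf R_n\ge R(P,D)$ almost surely. The opposite bound is [10, Theorem 4].

In a finite-dimensional normed space, $N(L,\epsilon)$ is finite and does not depend on $L$. In infinite dimensions it is infinite for small $\epsilon$. Corollaries 1 and 2 now follow from Theorems 4–7.

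Dimension is not the only obstruction. In the hyperbolic plane, $\log N(L,\epsilon)$ has order $L^{1/p}$ for $\epsilon<1$, so Marton's theorem holds for all sources exactly when $p>1$. On a finitely generated group with the word metric and $p=1$, it holds for all sources exactly when the group has subexponential growth. Both statements follow by comparing volumes of balls.

### B. Light Tails

Condition C2 holds if $\rho(X,y)$ has all exponential moments for some $y$. It also holds for every Gaussian source on a separable Banach space with $\rho=\|x-y\|^2$. There the laws of $X/\sqrt n$ are exponentially tight [8], and $C_n$ can be taken to be $\sqrt n$ times a finite net of a compact set.

### C. Heavy Tails

In the setting of Corollary 1, the tails decide whether overestimates are exponentially rare. Let $p_k:=P(k+[0,1)^d)$ for $k\in\mathbb Z^d$, and let
$$s_0:=\sup\Big\{s\ge0:\sum_kp_k^{1/(1+s)}<\infty\Big\}.$$

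**Proposition 8.** *Suppose $R(P,D)<\infty$. For every $r>R(P,D)$, we have $E(r)\le s_0\,(r-R(P,D))$, and $E(r)>0$ if and only if $s_0>0$. Also, $E(r)/r\to s_0$ as $r\to\infty$.*

By Hölder's inequality, a finite moment of any positive order gives $s_0>0$. A Cauchy source has $s_0=1$. Its squared-error rate-distortion function is therefore estimated with exponentially small error probability, although the source has no mean.

The discontinuity example in [10, Section III-E] lies at the other extreme. There, distributions with infinite rate-distortion function come arbitrarily close to $P$ in relative entropy, so $E\equiv0$. Underestimates are exponentially rare, but overestimates of any fixed size are not.

### D. Failure of Marton's Theorem in Hilbert Space

Let $e_{k,j}$ be orthonormal vectors and let $\rho$ be squared error. For each $k\ge k_0$, spread mass $e^{-k}$ uniformly over the points $\sqrt k\,e_{k,j}$, $1\le j\le\lfloor e^k\rfloor$. Put the remaining mass at the origin. Then $\|X\|$ is sub-Gaussian. Take $r=0.9$ and $D=0.4$.

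With probability $e^{-n}$, the first letter comes from level $k=n$. A codeword can serve at most one point of that level, so $E_S(r)\le1$. On the other hand, inequality (11) below, with $c=1$, $a=1.25$ and $\eta=0.005$, gives $E(r)\ge1.25$ when $k_0$ is large.

The reason is that the rate-distortion function allows time-sharing between describing an outlier and ignoring it. A code that faces a single outlier must choose one or the other.

## IV. Further Results

### A. Lossy Likelihoods

For a distribution $Q$ on $\hat A$, the rate of random codebooks drawn from $Q$ is [6], [10]
$$R(P,Q,D)=\sup_{\lambda\ge0}\Big[-\lambda D-\mathbb E_P\log\mathbb E_Q\,e^{-\lambda\rho(X,Y)}\Big].$$
In [10, Section IV-B], its plug-in version is compared asymptotically with the lossy likelihood $Q^n\{S\le nD\}$. Trimming gives a two-sided comparison for each individual string.

**Proposition 9.** *For every $x_1^n$ and every $Q$,*
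$$Q^n\{S\le nD\}\le e^{-nR(P_{x_1^n},Q,D)}\le4(n+1)\,Q^n\{T\le nD\}.$$

### B. Variations of the Coding Problem

The proofs of Theorems 5 and 6 use C0 only through formula (4) below. Without C0, the right side of (4) equals the right limit $R(P,D+)$. Both theorems therefore hold for an arbitrary measurable $\rho\ge0$ if $R(P',D+)$ is used in (1).

In Corollary 1, the threshold $D+\epsilon$ can be replaced by $D$. For $a<E(r)$, the function $D'\mapsto\sup\{R(P',D'):H(P'\|P)\le a\}$ is convex and is at most $r$ at $D$. By (12) below it is finite for all $D'>0$, and hence continuous. It suffices to apply Theorem 6 at a slightly smaller distortion and a slightly larger rate.

## V. Proofs

For $\lambda>0$ and a distribution $Q$ on $\hat A$, put
$$g_{Q,\lambda}(x):=\mathbb E_Q\,e^{-\lambda\rho(x,Y)},\qquad \ell_{Q,\lambda}:=-\log g_{Q,\lambda}.$$
We use the standard representation [4]
$$F_\lambda(P):=\inf_Q\mathbb E_P\,\ell_{Q,\lambda}=\inf_{(X,Y):\,X\sim P}\big[I(X;Y)+\lambda\mathbb E\rho(X,Y)\big].\tag{3}$$
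This quantity is nonnegative, nondecreasing in $\lambda$, and concave in $P$.

Let $A_j:=\{x:\min_{i\le j}\rho(x,y_i)\le D/2\}$, so that $A_j\uparrow A$. Suppose some test channel has finite information and finite mean distortion. On $A_j$, replace its output by the best of $y_1,\dots,y_j$. This adds at most $\log(j+1)$ to the information, and for large $j$ it brings the distortion below $D$. Since $D>0$ was arbitrary, the convex function $R(P,\cdot)$ is either finite and continuous on $(0,\infty)$ or identically infinite. In both cases,
$$R(P,D)=\sup_{\lambda>0}\,[F_\lambda(P)-\lambda D].\tag{4}$$

We also use the usual change of measure, a consequence of the law of large numbers for $\log(dP'/dP)$:
$$\liminf_n P'^n(B_n)>0\quad\Longrightarrow\quad\liminf_n\tfrac1n\log P^n(B_n)\ge-H(P'\|P).\tag{5}$$
The *entropy inequality* is $\mathbb E_{P'}f\le H(P'\|P)+\log\mathbb E_Pe^f$, for $f\ge0$.

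### A. Measurability

The map $x_1^n\mapsto F_\lambda(P_{x_1^n})$ is the infimum of a jointly Borel function over the Borel space of distributions $Q$. It is therefore universally measurable. So is $R_n$, since rational $\lambda$ suffice in (4). Probabilities involving these functions refer to completed measures.

### B. Two Compactness Lemmas

Fix $\lambda$, and let $\mathcal G$ be the closure in $L^2(P)$ of the convex set $\{g_{Q,\lambda}\}_Q$. Then $\mathcal G$ is weakly compact, and each of its elements is an almost sure limit of functions $g_{Q,\lambda}$. For $P'\ll P$, the map $g\mapsto\mathbb E_{P'}[-\log g]$ is convex and, by Fatou's lemma, lower semicontinuous in norm. Hence it is weakly lower semicontinuous.

**Lemma 10.** *For every $r\ge0$ there is a $g\in\mathcal G$ such that, for all $n$,*
$$\Pr\Big\{-\sum_{i=1}^n\log g(X_i)>n(r+\lambda D)\Big\}\le e^{-nE(r)}.$$

*Proof.* We may assume $E(r)>0$. The set $\mathcal B:=\{P':H(P'\|P)<E(r)\}$ is convex, and $F_\lambda\le c:=r+\lambda D$ on $\mathcal B$ by (4).

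Fix $P_1,\dots,P_k\in\mathcal B$ and $\epsilon>0$. Let $V\subset[0,\infty)^k$ be the set of vectors $v$ for which some $Q$ has $\mathbb E_{P_i}\ell_{Q,\lambda}\le v_i$ for all $i$. This set is convex. It is nonempty because the average of the $P_i$ lies in $\mathcal B$.

Suppose $V$ does not meet $(-\infty,c+\epsilon)^k$. Separation gives a probability vector $w$ with $w\cdot v\ge c+\epsilon$ on $V$. Mixing $w$ with a small multiple of the uniform vector gives a strictly positive probability vector $w'$ with $\inf_Vw'\cdot v>c$. But this infimum equals $F_\lambda(\sum_iw_i'P_i)$, which is at most $c$, a contradiction.

Thus the weakly compact sets $\{g\in\mathcal G:\mathbb E_{P'}[-\log g]\le c+\epsilon\}$, for $P'\in\mathcal B$ and $\epsilon>0$, have the finite intersection property. Let $g$ belong to all of them.

We finish with Csiszár's conditioning argument [5]. Suppose the event $B$ in the statement has probability greater than $e^{-nE(r)}$, and let $P'$ be the law of $X_1$ given $B$. By symmetry and superadditivity of relative entropy, $nH(P'\|P)\le-\log\Pr(B)<nE(r)$. So $P'\in\mathcal B$, whereas the definition of $B$ gives $\mathbb E_{P'}[-\log g]>c$. ∎

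**Lemma 11.** *Let $F^M_\lambda$ be defined by (3) with distortion $\min(\rho,M)$. Then $F_\lambda^M(P)\uparrow F_\lambda(P)$ as $M\to\infty$, for every $P$. Consequently $R(\cdot,D)$ is lower semicontinuous in total variation. In the setting of Theorem 7 it is lower semicontinuous under weak convergence.*

*Proof.* Suppose $\sup_MF^M_\lambda(P)<c<\infty$. Since $e^{-\lambda\min(\rho,M)}\le e^{-\lambda\rho}+e^{-\lambda M}$, the sets
$$\{g\in\mathcal G:\mathbb E_P[-\log(g+e^{-\lambda M})]\le c\}$$
are nonempty. They are weakly compact and decrease with $M$. By monotone convergence, a common element $g$ has $\mathbb E_P[-\log g]\le c$. In particular $g>0$ almost surely.

Choose $Q_k$ with $P\{g_{Q_k,\lambda}<e^{-\epsilon}g\}\le\epsilon4^{-k}$. Let $\kappa(x)$ be the first $k$ with $g_{Q_k,\lambda}(x)\ge e^{-\epsilon}g(x)$. For $Q:=\sum_kP\{\kappa=k\}Q_k$ we get
$$\mathbb E_P\,\ell_{Q,\lambda}\le c+\epsilon+H(\kappa).$$
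Since $P\{\kappa>k\}\le\epsilon4^{-k}$, the entropy $H(\kappa)$ tends to $0$ with $\epsilon$. Hence $F_\lambda(P)\le c$.

For the truncated distortion, the functions $\ell_{Q,\lambda}$ take values in $[0,\lambda M]$, so $F_\lambda^M$ is continuous in total variation. For a power of a metric they are also equicontinuous. Weak convergence is uniform over bounded equicontinuous families [18], so $F^M_\lambda$ is then weakly continuous. By (4), $R(\cdot,D)$ is the supremum of the functions $F^M_\lambda-\lambda D$. ∎

### C. Proof of Theorem 3

Let $K:=\lceil\delta^{-1}\log n\rceil$ and $\lambda_j:=j\delta/D$. Every $g\in\mathcal G$ satisfies $F_\lambda(P_{X_1^n})\le-\frac1n\sum_i\log g(X_i)$ almost surely. By Lemma 10, outside an event of probability at most $Ke^{-nE(r)}$,
$$F_{\lambda_j}(P_{X_1^n})\le r+\lambda_jD,\qquad 1\le j\le K.$$
Monotonicity then gives $F_\lambda(P_{X_1^n})-\lambda D\le r+\delta$ for all $\lambda\le\lambda_K$.

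Taking $Q$ uniform on arbitrarily accurate reproductions of $X_1,\dots,X_n$ shows that $F_\lambda(P_{X_1^n})\le\log n$. Hence $F_\lambda(P_{X_1^n})-\lambda D\le0$ for $\lambda>\lambda_K$. Now apply (4). ∎

### D. Proof of Theorem 4

*1) Open sets.* Let $U$ be open, $R(P',D)\in U$ and $H(P'\|P)<\infty$. Regularity gives $P'^n\{R_n\in U\}\to1$, and (5) gives the large deviation lower bound. Taking $U=(r,\infty]$ and using Theorem 3 proves (2). The positivity of $J$ below $R(P,D)$ follows from Lemma 11 and Pinsker's inequality.

*2) Underestimates.* For finite $r$ we show that
$$\limsup_n\tfrac1n\log\Pr\{R_n\le r\}\le-\inf\{H(P'\|P):R(P',D)\le r\}.\tag{6}$$
The approximation of U-statistics used here follows the approach of [9].

Let $a>0$ be smaller than the infimum in (6), and let $H(P'\|P)\le a$. Then $F_\lambda(P')>c:=r+\lambda D$ for some $\lambda$. For any distribution $\nu$, any $\delta>0$ and any $k$, (3) gives
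$$F_\lambda(\nu)\ge\min\Big\{\lambda k\delta,\ \min_{1\le i\le k}\big[R(\nu,i\delta)+\lambda(i-1)\delta\big]\Big\}.$$
Apply this to the empirical distribution of $m$ samples from $P'$. By regularity, the right side converges in probability to a limit that is at least $\min\{\lambda k\delta,F_\lambda(P')-\lambda\delta\}$. So there are $m$ and $\eta>0$ such that $h(x_1^m):=F_\lambda(P_{x_1^m})$, which takes values in $[0,\log m]$, satisfies
$$\int h\,dP'^m>c+3\eta.$$

Write $U_n(f)$ for the average of $f(X_{i_1},\dots,X_{i_m})$ over all tuples of distinct indices. Concavity gives $F_\lambda(P_{X_1^n})\ge U_n(h)$.

Put $t:=(2am+1)/\eta$. By martingale convergence, there is a function $\tilde h$ with values in $[0,\log m]$, constant on products of cells of a finite partition of $A$, such that $\Delta:=|h-\tilde h|$ satisfies
$$\int e^{t\Delta}dP^m\le e,\qquad\int\Delta\,dP'^m\le\eta.$$
A U-statistic is an average of means of $\lfloor n/m\rfloor$ independent terms [11]. Jensen's and Markov's inequalities therefore give, for $n\ge m$,
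$$\Pr\{U_n(\Delta)>\eta\}\le e^{-\lfloor n/m\rfloor(t\eta-1)}\le e^{-an}.$$

The set $O:=\{\nu:\int\tilde h\,d\nu^m>c+2\eta\}$ contains $P'$ and is open for setwise convergence. For large $n$, $U_n(\tilde h)$ is within $\eta$ of $\int\tilde h\,d(P_{X_1^n})^m$. So $P_{X_1^n}\in O$ and $U_n(\Delta)\le\eta$ together force $F_\lambda(P_{X_1^n})>c$, and hence $R_n>r$. Thus, for large $n$,
$$\Pr\{R_n\le r,\ P_{X_1^n}\in O\}\le e^{-an}.$$

In the topology of setwise convergence, Sanov's theorem holds and $\{P':H(P'\|P)\le a\}$ is compact [7, Section 6.2]. Finitely many of the sets $O$ cover it, and $P_{X_1^n}$ avoids them all with probability at most $e^{-an+o(n)}$. This proves (6).

*3) Intermediate values.* We claim that $J(s)\le H(P'\|P)$ whenever $s$ lies strictly between $R(P,D)$ and $R(P',D)$. Assume $H(P'\|P)<\infty$, and let $P_j$ and $P_j'$ be $P$ and $P'$ conditioned on $A_j$.

Since $F_\lambda(P_j)\le F_\lambda(P)/P(A_j)$, (4) gives $R(P_j,D)\le R(P,P(A_j)D)/P(A_j)$. Together with Lemma 11, this shows that $R(P_j,D)\to R(P,D)$. The same holds for $P'$. Also $H(P_j\|P)\to0$ and $H(P'_j\|P)\to H(P'\|P)$.

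For $j\ge2$, the function $R(\cdot,D)$ is continuous in total variation on distributions carried by $A_j$. Indeed, there $F_\lambda\le\log j+\lambda D/2$, so only $\lambda\le2D^{-1}\log j$ matters in (4). Mix any $Q$ with weight $\eta$ of the uniform distribution on $y_1,\dots,y_j$. This raises $\ell_{Q,\lambda}$ by at most $-\log(1-\eta)$ and bounds it by $\log(j^2/\eta)$ on $A_j$. The relevant functions $F_\lambda$ are thus equicontinuous.

For large $j$, the segment from $P_j$ to $P_j'$ therefore contains a distribution whose rate-distortion function equals $s$. Convexity of relative entropy proves the claim.

*4) Closed sets.* For $s<R(P,D)$, the claim and (6) give $\limsup\frac1n\log\Pr\{R_n\le s\}\le-J(s)$. For $s>R(P,D)$, the claim and lower semicontinuity give $J(s)\le\lim_{r\uparrow s}E(r)$. Theorem 3 then gives $\limsup\frac1n\log\Pr\{R_n\ge s\}\le-J(s)$.

For a closed set not containing $R(P,D)$, apply these two bounds at its nearest points on either side. For a closed set containing $R(P,D)$ there is nothing to prove, since $J$ vanishes there. ∎

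### E. Proof of Theorem 5

The first lemma uses the familiar device of interpolating between two independent copies.

**Lemma 12.** *Fix $x_1^n$. For every product distribution $W$ on $\hat A^n$ and every $t$,*
$$W\{T\le t\le S\}\ge\frac{W\{T\le t\}\,W\{S\ge t\}}{n+1}.$$

*Proof.* Let $Y$ and $Y'$ be independent with law $W$. Each of the strings $Y^{(k)}:=(Y_1',\dots,Y_k',Y_{k+1},\dots,Y_n)$, $0\le k\le n$, has law $W$.

Suppose $T(Y)\le t$ and $S(Y')\ge t$, and let $k$ be the first index with $S(Y^{(k)})\ge t$. If $k=0$, then $T(Y^{(k)})\le t$ by assumption. Otherwise
$$T(Y^{(k)})\le S(Y^{(k)})-\rho(x_k,Y_k')\le S(Y^{(k-1)})<t.$$
So one of the $n+1$ strings lies in $\{T\le t\le S\}$, and the union bound completes the proof. ∎

**Lemma 13.** *Let $\delta>0$ and $0<a\le E(r)$, with $a$ finite. Put*
$$K:=\Big\lceil\frac{2n(r+\delta)}{\delta}\Big\rceil,\qquad\gamma:=\frac1{8n(n+1)},\qquad L:=nD+\frac D\delta\Big[n(r+2\delta)+\log\frac1\gamma\Big].$$
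*There is a codebook of at most $1+32Kan^4e^{n(r+2\delta)}$ words such that, with probability at least $1-(K+2)e^{-na}$, some word satisfies both $T\le nD$ and $S\le L$.*

*Proof.* Let $\lambda_j:=j\delta/D$. Apply Lemma 10 at each $\lambda_j$, and approximate the resulting $g$ almost surely by functions $g_{Q,\lambda_j}$. This gives $Q_1,\dots,Q_K$ such that the set $G$ of strings with
$$\sum_{i=1}^n\ell_{Q_j,\lambda_j}(x_i)\le n(r+\delta+\lambda_jD),\qquad1\le j\le K,\tag{7}$$
has probability at least $1-(K+1)e^{-na}$.

*1) A path of codebook distributions.* Define a path of pairs $(\lambda,Q)$ starting at $(\lambda_1,Q_1)$. For $j=2,\dots,K$, first move $Q$ linearly from $Q_{j-1}$ to $Q_j$ with $\lambda=\lambda_{j-1}$ fixed. Then raise $\lambda$ to $\lambda_j$ with $Q=Q_j$ fixed.

Fix $x_1^n\in G$. Since $\ell_{Q,\lambda}$ is convex in $Q$ and nondecreasing in $\lambda$, everywhere on the path we have
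$$Z:=\int e^{-\lambda S}dQ^n\ge e^{-n(r+2\delta+\lambda D)}.\tag{8}$$
Let $W$ be the product distribution with density $e^{-\lambda S}/Z$ with respect to $Q^n$. The number $b:=W\{S\ge nD\}$ varies continuously along the path.

*2) A good point on the path.* We claim that at some point of the path,
$$Q^n\{T\le nD,\ S\le L\}\ge\gamma\,e^{-n(r+2\delta)}.\tag{9}$$
At the starting point, (7) gives $Z\ge e^{-n(r+2\delta)}$. If $b\le1/2$ there, then $Q^n\{S<nD\}\ge Z/2$, and (9) holds.

Otherwise we find a point at which
$$W\{T\le nD\}\,W\{S\ge nD\}\ge\frac1{4n}.\tag{10}$$
Any point with $b=1/2$ will do, because $T\le S$. If there is no such point, then $b>1/2$ at the endpoint $(\lambda_K,Q_K)$. There, by (7),
$$\lambda_K\mathbb E_WS=-\log Z-H(W\|Q^n)\le n(r+\delta+\lambda_KD),$$
so that $\mathbb E_WS\le nD(1+\frac1{2n})$. Since $T\le(1-\frac1n)S$, we get $\mathbb E_WT\le nD(1-\frac1{2n})$. Markov's inequality gives $W\{T\le nD\}\ge\frac1{2n}$, and (10) holds again.

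At a point where (10) holds, Lemma 12 gives $W\{T\le nD\le S\}\ge2\gamma$. By (8) and $\lambda\ge\delta/D$,
$$W\{S>L\}\le e^{-\lambda L}/Z\le\gamma.$$
The event $\{T\le nD\le S\le L\}$ therefore has $W$-probability at least $\gamma$. On this event $dQ^n/dW=Ze^{\lambda S}\ge e^{-n(r+2\delta)}$, by (8). This proves (9).

*3) Random coding.* Define a distribution that does not depend on $x_1^n$:
$$\bar Q:=\frac1{K-1}\sum_{j=2}^K\int_0^1\big((1-u)Q_{j-1}+uQ_j\big)^n\,du.$$
Expand the products and use
$$u^k(1-u)^{n-k}\le\binom nk^{-1}=(n+1)\int_0^1v^k(1-v)^{n-k}dv.$$
This shows that $Q^n\le K(n+1)\bar Q$ for every $Q$ on the path. By (9), for each $x_1^n\in G$, a word drawn from $\bar Q$ meets both requirements with probability at least
$$q:=\frac{e^{-n(r+2\delta)}}{32Kn^3}.$$
If $\lceil na/q\rceil$ words are drawn independently, they all fail with probability at most $e^{-na}$. Averaging over $x_1^n$ gives a deterministic codebook with the stated properties. ∎

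Take $\delta=1/n$ in Lemma 13. Then $K\le3(1+r)n^2$, and $96e^2<710$. This gives the finite-length statement of Theorem 5, the case $a=0$ being trivial. It also gives $E_T(r)\ge E(r)$.

For the converse, let $R(P',D)>r$. By (4) and Lemma 11, there are $\lambda$ and $M$ such that, for all small $\epsilon>0$,
$$F_\lambda^M(P')>r+\epsilon+\lambda(D+2\epsilon).$$
Take codebooks of at most $e^{n(r+\epsilon)}$ words, and let $\pi_n:=P'^n\{\min_CT>n(D+\epsilon)\}$. Encode $X_1^n\sim P'^n$ by a word $Y_1^n$ that minimizes $T$. Then $\sum_iI(X_i;Y_i)\le n(r+\epsilon)$, and the mean truncated distortion per letter is at most $D+\epsilon+M/n+M\pi_n$. By (3),
$$F_\lambda^M(P')\le r+\epsilon+\lambda\big(D+\epsilon+M/n+M\pi_n\big).$$
Hence $\liminf\pi_n>0$. By (5), every exponent $a$ achievable under $T$ satisfies $a-\epsilon\le H(P'\|P)$. Thus $E_T(r)\le E(r)$. ∎

### F. Proof of Theorem 6

We already know that $E_S\le E_T=E$. Fix $\epsilon>0$ and a finite $a\in(0,E(r)]$, and take the codebook of Lemma 13 with $\delta=\epsilon/3$. Then $K=O(n)$, and $L\le cn$ for a constant $c$.

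Suppose C1 holds. For each word $y_1^n$ and each position $i$, cover $B(y_i,cn)$ by $e^{o(n)}$ balls $B(y',\epsilon n)$. Add to the codebook every word obtained by replacing $y_i$ with one of their centers. This multiplies its size by $e^{o(n)}$. If an original word has $T\le nD$ and $S\le L$, then repairing its worst letter gives a new word with $S\le n(D+\epsilon)$.

If C2 holds, use the elements of $C_n$ as replacement letters instead. The repair succeeds outside an additional event of probability at most $ne^{-an}$. In both cases $a$ is achievable. ∎

### G. Proof of Theorem 7

Sufficiency is Theorem 6. Suppose C1 fails. Then there are $\epsilon\in(0,1)$, $c>0$ and balls $B(z_k,L_k)$, with $L_k\to\infty$, that cannot be covered by $\lfloor e^{cL_k}\rfloor$ balls $B(y,\epsilon L_k)$.

Choose greedily a set $V_k\subset B(z_k,L_k)$ of $\lfloor e^{cL_k}\rfloor$ points whose pairwise distortions exceed $\epsilon L_k$. Put
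$$D:=2^{-p-1}\epsilon,\qquad r:=c(1-D/2).$$
By the triangle inequality, each ball $B(y,2DL_k)$ contains at most one point of $V_k$.

*1) The source.* Given a small $\eta\in(0,1)$, pass to a subsequence with $\sum_{k\ge1}e^{-\eta L_k}\le\eta$. Put $L_0:=0$ and $V_0:=\{z_0\}$ for some point $z_0$. Let a label $\kappa$ equal $k\ge1$ with probability $e^{-L_k}$, and $0$ otherwise. Given $\kappa$, let $X$ be uniform on $V_\kappa$, and let $P$ be the law of $X$.

*2) Codes.* Let $0<\epsilon'<\min(D,c-r)$ and $n=\lceil L_k\rceil$. For large $k$,
$$n(D+\epsilon')\le2DL_k\qquad\text{and}\qquad e^{n(r+\epsilon')}\le|V_k|/2.$$
So the first letters of a codebook of at most $e^{n(r+\epsilon')}$ words are within distortion $n(D+\epsilon')$ of at most half the points of $V_k$. Its error probability is at least $e^{-L_k}/2\ge e^{-n}/2$. Hence $E_S(r)\le1$.

*3) Marton's exponent.* Let $a\ge D$ and $H(P'\|P)\le a$. Extend $P'$ to a law of $(X,\kappa)$ by keeping the conditional law of $\kappa$ given $X$; this leaves the relative entropy unchanged. Under the original law, $\log\mathbb Ee^{(1-\eta)L_\kappa}\le\eta$. Under the new law, the entropy inequality and Gibbs' inequality therefore give
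$$\mathbb E L_\kappa\le m:=\frac{a+\eta}{1-\eta},\qquad H(\kappa)\le\eta\,\mathbb EL_\kappa+\log\sum_{k\ge0}e^{-\eta L_k}\le\eta(m+1).$$

Toss an independent coin. With probability $D/m$ output $Y=z_\kappa$, and otherwise output $Y=X$. The mean distortion is at most $D$. Also, $I(X;Y)$ is at most the entropy of $Y$ given the coin, which is at most $H(\kappa)+(1-D/m)\,cm$. Thus
$$R(P',D)\le c(m-D)+\eta(m+1).\tag{11}$$

Take $a=1+D/4$. As $\eta\to0$, the right side of (11) tends to $c(1-3D/4)<r$. For small $\eta$ we conclude that $E(r)\ge1+D/4>E_S(r)$. ∎

### H. Proof of Proposition 8

Let $h(P')$ be the entropy of the index of the unit cube containing $X\sim P'$. There are constants $c_D$ and $c_\lambda$, independent of $P'$, such that
$$R(P',D)\le h(P')+c_D,\qquad F_\lambda(P')\ge h(P')-c_\lambda.\tag{12}$$
The first bound follows by quantizing on a fine grid. The second follows from Gibbs' inequality, because the suprema of $g_{Q,\lambda}$ over the unit cubes have a sum that is bounded uniformly in $Q$.

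Let $0<s<s_0$, and let $Q_0$ put mass $q_k\propto p_k^{1/(1+s)}$ at $k$. Then $\sum_kp_kq_k^{-s}<\infty$, and the entropy inequality gives $s\,h(P')\le H(P'\|P)+O(1)$. By (12), $E(r)\ge sr-O(1)$.

Next, still with $0<s<s_0$, suppose $H(P_m\|P)\to0$. If $Q$ is a mixture that gives positive weight to $Q_0$, then $\ell_{Q,\lambda}$ has a finite exponential moment. The entropy inequality, applied to small multiples of $\ell_{Q,\lambda}$, gives $\limsup\mathbb E_{P_m}\ell_{Q,\lambda}\le\mathbb E_P\ell_{Q,\lambda}$. Such mixtures suffice in (3), so $\limsup F_\lambda(P_m)\le F_\lambda(P)$ for every $\lambda$.

By (12), the sequence $R(P_m,D/2)$ is bounded, so only a bounded range of $\lambda$ matters in (4). Monotonicity in $\lambda$ and a finite grid now give $\limsup R(P_m,D)\le R(P,D)$. Hence $E(r)>0$ for all $r>R(P,D)$.

Finally, let $s>s_0$. Obtain $P_m$ from $P$ by giving the cubes with $\|k\|\le m$ the probabilities $p_k^{1/(1+s)}/Z_m$, where the normalizing constant $Z_m$ tends to infinity. Then
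$$0\le H(P_m\|P)=s\,h(P_m)-(1+s)\log Z_m,$$
so $h(P_m)\to\infty$.

Fix $t>r-R(P,D)$, and mix $P$ with weight $t/h(P_m)$ of $P_m$. For large $m$, the mixture has relative entropy at most $st$. By concavity and (12), its value of $F_\lambda$ is at least $F_\lambda(P)+t-o(1)$ for each $\lambda$. Its rate-distortion function therefore eventually exceeds $r$, and $E(r)\le st$. Letting $s\downarrow s_0$ and $t\downarrow r-R(P,D)$ completes the proof. ∎

### I. Proof of Proposition 9

The middle quantity equals $\inf_{\lambda\ge0}\int e^{\lambda(nD-S)}dQ^n$, so the first inequality is Chernoff's bound. If $Q^n\{S\le nD\}=0$, this infimum is zero. If $Q^n\{S\le nD\}\ge1/2$, the second inequality is trivial.

In the remaining case, let $W$ have density proportional to $e^{-\lambda S}$ with respect to $Q^n$. Then $W\{S\le nD\}$ is continuous in $\lambda$ and tends to $1$, so it equals $1/2$ for some $\lambda$. For that $\lambda$, Lemma 12 gives
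$$Q^n\{T\le nD\}\ge W\{T\le nD\le S\}\int e^{\lambda(nD-S)}dQ^n\ge\frac{e^{-nR(P_{x_1^n},Q,D)}}{4(n+1)}.\qquad∎$$
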